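\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{asump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\He}{\mathrm{He}}

\title{How Much Pre-training Is Necessary?\\ A Sharp Logarithmic Threshold for Good Subnetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Pruning is usually applied after a dense network has been pre-trained, and experiments indicate that larger datasets call for longer pre-training. Existing theory gives a sufficient amount of pre-training, but no matching necessary amount. We determine the threshold for two-layer networks with a small output scale, trained by gradient descent on $m$ randomly labeled points in dimension $d$, for every $m$ polynomial in $d$. After $t$ steps of size $\eta$, the smallest subnetwork of a width-$N$ network that fits the data with new output weights has $m/((1+\eta\gamma)^{2t}\log N)$ neurons, up to factors polylogarithmic in $d$. Here $\gamma$ is an explicit constant of the activation. The law holds until this size is within a factor $d^{\epsilon}$ of the memorization capacity $m/d$. Consequently, good subnetworks of size $k$ appear at step $\log(m/(k\log N))/(2\log(1+\eta\gamma))$, within a window of $O(\log\log d)$ steps for constant $\eta$. Before this window, no method of selecting neurons does noticeably better than predicting zero. At its end, greedy forward selection attains vanishing training loss.
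\end{abstract}

\section{Introduction}

A pruning pipeline trains a dense network, discards most of its neurons, and then adjusts what remains. The first stage is expensive, so it matters how short it can be. Work on the Lottery Ticket Hypothesis \cite{lth} suggests that this stage cannot be skipped \cite{rewind}, but also that good subnetworks, called early-bird tickets, appear well before the dense network converges \cite{earlybird}.

Wolfe, Liao, Wang, Kim and Kyrillidis \cite{wolfe} turned this into a mathematical question. They proposed that the required number of gradient descent (GD) steps has a threshold that is logarithmic in the dataset size, and supported this with experiments. Their theorem bounds the loss of a greedily pruned network by the loss of the dense network plus a pruning error. Three questions remain. Is that much pre-training necessary, or could a better pruning method do with less? What exactly is the dependence on the dataset size, which enters their bound only through a condition number? Can a good subnetwork exist while the dense loss is still large?

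We answer all three for random data and a small output scale. \emph{A width-$N$ network trained on $m$ examples first contains $k$ neurons that can fit them at step}
\[
 t^\star=\frac{\log\big(m/(k\log N)\big)+O(\log\log d)}{2\log(1+\eta\gamma)} .
\]
The lower bound covers every choice of $k$ neurons and arbitrary output weights. The upper bound is attained by greedy forward selection. Theorems \ref{thm:law} and \ref{thm:threshold} give the precise statements.

\medskip\noindent\textbf{Notation.}
Fix constants $\mu\ge1$ and $\epsilon\in(0,1/2)$. The input dimension $d$ tends to infinity, inequalities are asserted for large $d$, and ``with high probability'' means with probability $1-o(1)$. We put $L=\log d$ and $n=\min(m,d)$. The letter $C$ denotes positive constants that depend only on $\mu$, $\epsilon$ and the activation, and may change between occurrences. We write $A\lesssim A'$ when $A\le L^CA'$. Unmarked norms are Euclidean or operator norms. Finally, $Z\sim\mathcal N(0,1)$, and $\He_p$ are the orthonormal Hermite polynomials.

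\medskip\noindent\textbf{Network Parameterization.}
For an input $x\in\R^d$, put $z=(x,d^{-1/2})$. Neuron $i$ has parameters $\theta_i=(b_i,a_i)$ with $a_i=(w_i,\sqrt d\,c_i)\in\R^{d+1}$, so that $a_i^\top z=w_i^\top x+c_i$. The bias $c_i$ thus enters through one more input coordinate of typical size. With $\Theta=(\theta_1,\dots,\theta_N)$, $N\ge3$, and output scale $\alpha>0$, the network is
\[
 f(x,\Theta)=\frac{\alpha}{N}\sum_{i=1}^N b_i\,\sigma(a_i^\top z).
\]
The constant $\gamma$ in the threshold is defined by
\[
 u_p(c)=\E[\sigma'(Z+c)\He_p(Z)],\qquad v(c)=\E\,\sigma'(Z+c)^2=\sum_{p\ge0}u_p(c)^2,\qquad \gamma^2=\max_{|c|\le1}v(c).
\]

\begin{asump}[Neural Network]\label{as:net}
The activation $\sigma:\R\to[-1,1]$ is nonconstant and extends to a bounded holomorphic function on $\{|\mathrm{Im}\,\zeta|<1\}$. The function $v$ is not a finite linear combination of the functions $u_p^2$. At initialization, $b_i\sim\mathcal N(0,1)$, $w_i\sim\mathcal N(0,I_d)$ and $c_i\sim\mathrm{Unif}[-1,1]$, all independently.
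\end{asump}

Appendix \ref{app:tanh} verifies the conditions for $\tanh$, where $\gamma^2=\E\,\mathrm{sech}^4Z$.

\medskip\noindent\textbf{The Dataset.}
As in \cite{wolfe}, we normalize the label vector and study the training loss.

\begin{asump}[Data]\label{as:data}
We have $d^{1/\mu}\le m\le d^{\mu}$. The inputs $x_1,\dots,x_m$ are uniform on the unit sphere of $\R^d$, and the labels $y_1,\dots,y_m$ are uniform on $\{\pm m^{-1/2}\}$. They are independent of each other and of the initialization.
\end{asump}

The loss is $\calL(\Theta)=\frac12\sum_j(f(x_j,\Theta)-y_j)^2$, so predicting zero has loss $1/2$. All parameters are pre-trained by GD:
\begin{equation}\label{eq:gd}
 \Theta_{t+1}=\Theta_t-\frac{\eta N}{\alpha}\nabla\calL(\Theta_t),\qquad 0<\alpha\le m^{-3},\qquad d^{-\mu}\le\eta\le 0.9/\gamma .
\end{equation}
The factor $N/\alpha$ cancels the output multiplier, so $\eta$ is the step size seen by each neuron. Both assumptions are in force throughout.

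\section{Subnetworks and greedy forward selection}

Let $\Phi(a)=(\sigma(a^\top z_j))_{j\le m}$ be the vector of activations of a neuron on the dataset. A \emph{subnetwork of size $k$} keeps at most $k$ hidden neurons, with their incoming weights and biases unchanged, and gives them new output weights. Such refitting is common in structured pruning \cite{he}. The best loss available to any pruning method of this kind is
\[
 \calL^\star_k(\Theta)=\min_{|\calS|\le k}\ \min_{\xi\in\R^{\calS}}\ \frac12\Big\|\sum_{i\in\calS}\xi_i\Phi(a_i)-y\Big\|^2 .
\]
The subnetworks considered in \cite{ye,wolfe} are special cases.

For the upper bound we use the greedy rule of Ye et al.\ \cite{ye}. Given a gain $\lambda>0$, it works on the polytope spanned by $\mathcal V=\{\pm\lambda\Phi(a_i):i\le N\}$:
\begin{equation}\label{eq:gfs}
 q_l\in\operatorname*{arg\,min}_{q\in\mathcal V}\Big\|\frac{q_1+\dots+q_{l-1}+q}{l}-y\Big\|,\qquad \hat y_k=\frac{q_1+\dots+q_k}{k}.
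\end{equation}
Then $\hat y_k$ is the output of a subnetwork of size $k$. The rule differs from that of \cite{ye,wolfe} in one respect: each neuron is offered with output weight $\pm\lambda$ in place of its pre-trained output weight.

\section{When does a good subnetwork appear?}

We first reduce the analysis of the greedy rule to a question about the polytope. The argument is the classical one of Maurey and Jones; see \cite{barron,ye}.

\begin{lemma}\label{lem:greedy}
If $\sum_i|\xi_i|\le\lambda$, then $\|\hat y_k-y\|\le\|\sum_i\xi_i\Phi(a_i)-y\|+\lambda\sqrt{m/k}$.
\end{lemma}
\begin{proof}
Put $e=\sum_i\xi_i\Phi(a_i)-y$ and $Y_l=\sum_{i\le l}(q_i-y)$. Some random $q\in\mathcal V$ has mean $y+e$, and its variance is at most $\lambda^2m$. The greedy choice is at least as good as this random one, so $\|Y_{l+1}\|^2\le\|Y_l+e\|^2+\lambda^2m$. By induction, $\|Y_l\|\le l\|e\|+\lambda\sqrt{lm}$.
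\end{proof}

Our results are expressed through
\[
 \Gamma=1+\eta\gamma,\qquad R_t=\Gamma^t\sqrt{\log N},\qquad k_t=m/R_t^2 .
\]
Call $t$ \emph{admissible} if $R_t\le n^{1/2-\epsilon}$. For $m\ge d$ this says $k_t\ge d^{2\epsilon}\cdot m/d$, and $m/d$ is the size at which a subnetwork has about as many parameters as there are labels. From now on $t$ is admissible. In particular $\eta t\le CL$.

\subsection{Tracking the Neurons During Pre-training}

For $r\in\R^m$, put $G_r(a)=r^\top\Phi(a)$, and let $G=G_y$. If $f_s\in\R^m$ is the network's output at step $s$, then (\ref{eq:gd}) moves each neuron by $\eta\nabla_{(b,a)}[b\,G_{y-f_s}(a)]$. Dropping $f_s$ gives the map
\[
 T(b,a)=\big(b+\eta G(a),\ a+\eta b\nabla G(a)\big).
\]
We will also need this map at complex arguments, on the convex set
\[
 \Omega=\{a\in\mathbb C^{d+1}:\ \|a\|\le d,\ |\mathrm{Im}\,a^\top z_j|\le1/2\text{ for all }j\}.
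\]
Let $a_0=(w,\sqrt d\,c)$ denote a generic initial neuron. Define $H_c\in\R^{m\times m}$ by $r^\top H_cr'=\E_w[\nabla G_r(a_0)^\top\nabla G_{r'}(a_0)]$. Hermite expansion gives
\begin{equation}\label{eq:H}
 (H_c)_{jl}=z_j^\top z_l\sum_{p\ge0}u_p(c)^2(x_j^\top x_l)^p .
\end{equation}
The next lemma, proved in Appendix \ref{app:land}, says that $G$ is nearly affine at distances much smaller than $\sqrt n$.

\begin{lemma}\label{lem:land}
There are $\tau=L^Cn^{-1/2}$ and a high-probability event $\calE$, depending only on the data, on which
\[
 \max_{j\ne l}|x_j^\top x_l|\le\tau,\qquad\sup_{a\in\Omega}\|\nabla^2G(a)\|\le\tau .
\]
Call $a_0$ \emph{$A$-regular} if $\|w\|\le2\sqrt d$, $|G(a_0)|\le A$ and $\big|\|\nabla G(a_0)\|-\sqrt{v(c)}\big|\le A\tau$. For $L\le A\le\sqrt d$, the probability that $\calE$ holds and $a_0$ is not $A$-regular is at most $Ce^{-A^2/C}$.
\end{lemma}

Put $\bar R=n^{1/2-\epsilon/4}$. Suppose that $\calE$ holds and that $a_0$ is $A$-regular with $A\le\bar R$. Consider the convex set
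\[
 \calD(a_0)=\{(b,a)\in\mathbb C\times\Omega:\ \|(b,a-a_0)\|\le\bar R\}.
\]
On this set the Hessian of $bG(a)$ has norm at most $\|\nabla G(a)\|+|b|\tau\le\gamma+3\bar R\tau\le\gamma+1/L$. Hence $T$ is $(\Gamma+\eta/L)$-Lipschitz there, and $(\Gamma+\eta/L)^s\le C\Gamma^s$ for $s\le t$.

Now let $\theta_{l+1}=T(\theta_l)$ and $\theta'_{l+1}=T(\theta'_l)+\Delta_l$, where $\theta_l,\theta'_l\in\calD(a_0)$ for all $l<s$, and $s\le t$. Then
\begin{equation}\label{eq:stab}
 \|\theta_s-\theta'_s\|\le C\Gamma^s\|\theta_0-\theta'_0\|+C\sum_{l<s}\Gamma^{s-1-l}\|\Delta_l\| .
\end{equation}
Take $\theta_0=(b_0,a_0)$ and the constant sequence $\theta'_l=(0,a_0)$, for which $\|\Delta_l\|\le\eta A$. Since $\eta\sum_{l<s}\Gamma^l\le\Gamma^s/\gamma$, we obtain
\begin{equation}\label{eq:growth}
 \|\theta_s-(0,a_0)\|\le C\Gamma^s(|b_0|+A).
\end{equation}

\begin{lemma}\label{lem:track}
With high probability, the GD iterates satisfy, for all $i\le N$ and $s\le t$,
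\[
 \|\theta_{i,s}-(0,a_{i,0})\|\le CLR_s,\qquad\|\theta_{i,s}-T^s(\theta_{i,0})\|\le CR_s/m .
\]
\end{lemma}
\begin{proof}
Take $A=L\sqrt{\log N}$. By a union bound, with high probability $\calE$ holds, every $a_{i,0}$ is $A$-regular, and every $|b_{i,0}|\le A$. As $CLR_t\le\bar R/2$, induction with (\ref{eq:growth}) keeps $T^s(\theta_{i,0})$ within $CLR_s$ of $(0,a_{i,0})$.

Suppose all GD iterates lie in their sets $\calD(a_{i,0})$ at the steps $l<s$. Then $\|f_l\|_1\le\alpha m\bar R$, so a GD step differs from a step of $T$ by at most $C\eta\alpha m\bar R^2\le C\eta/m$. By (\ref{eq:stab}), the second bound holds at step $s$. The first bound follows, and the induction continues.
\end{proof}

\subsection{Ruling Out Every Subnetwork}

We next show that neurons must travel a distance of about $\sqrt{m/k}$ before any $k$ of them can fit the labels. Let $k\le m$ and $\sqrt{\log N}\le R\le d^{1/2-\epsilon/2}$. Given the initialization, let $\calF$ be the class of functions
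\[
 F(x)=\sum_{i\in\calS}\xi_i\sigma(a_i^\top z),\qquad|\calS|\le k,\quad\|\xi\|=1,\quad\|a_i-a_{i,0}\|\le R .
\]
Because output weights are unrestricted, we must exclude combinations in which the neurons almost cancel. The following lemma, proved in Appendix \ref{app:small}, does so.

\begin{lemma}\label{lem:small}
With high probability over the initialization, $\E_x\min(|F(x)|,1)\ge1/C$ for all $F\in\calF$.
\end{lemma}

\begin{theorem}\label{thm:move}
For $k$ and $R$ as above, with high probability every $\Theta$ with $\max_i\|a_i-a_{i,0}\|\le R$ satisfies
\[
 \calL_k^\star(\Theta)\ge\frac12\Big(1-\frac{L^3kR^2}{m}\Big).
\]
\end{theorem}
\begin{proof}
We may assume $L^3kR^2\le m$. Condition on an initialization for which Lemma \ref{lem:small} holds. We use the contraction inequality \cite[Theorem 4.12]{lt}: applying $1$-Lipschitz maps that fix $0$ to the coordinates of a set at most doubles the expected supremum of the absolute Rademacher sum over that set.

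Let $M_i=\sup_{\|a-a_{i,0}\|\le R}|G(a)|$. For fixed inputs, contraction gives
\[
 \E_yM_i\le\E_y|G(a_{i,0})|+2\|\sigma'\|_\infty R\ \E_y\Big\|\sum_jy_jz_j\Big\|\le CR .
\]
Changing one label changes $M_i$ by at most $2/\sqrt m$. By the bounded differences inequality, $\E\max_iM_i\le CR+C\sqrt{\log N}\le CR$. As $\|\xi\|_1\le\sqrt k$,
\begin{equation}\label{eq:rad}
 \E\sup_{F\in\calF}\Big|\sum_jy_jF(x_j)\Big|\le C\sqrt k\,R .
\end{equation}
The variables $\sqrt m\,y_j$ are Rademacher signs. Symmetrization, contraction and (\ref{eq:rad}) therefore give
\[
 \E\sup_{F\in\calF}\Big|\frac1m\sum_j\min(|F(x_j)|,1)-\E_x\min(|F(x)|,1)\Big|\le CR\sqrt{k/m}=o(1).
\]
By Markov's inequality and Lemma \ref{lem:small}, with high probability all $F\in\calF$ satisfy
\[
 \sum_jF(x_j)^2\ge m/C,\qquad\Big|\sum_jy_jF(x_j)\Big|\le L\sqrt k\,R .
\]
Every subnetwork is a multiple of some $F\in\calF$. The best multiple of $F$ has loss $\frac12\big(1-(\sum_jy_jF(x_j))^2/\sum_jF(x_j)^2\big)$, which proves the claim.
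\end{proof}

Theorem \ref{thm:move} does not use (\ref{eq:gd}). It applies to every optimizer and every output scale.

\subsection{Placing the Labels in the Polytope}

We now show that, after $t$ steps, $y$ is an average of neurons with coefficients of size about $1/R_t$. To first order, a trained neuron has moved from $a_0$ along $\nabla G(a_0)$. The resulting change in $\Phi$, averaged over $w$, is a multiple of $H_cy$. There are two obstacles when $m\gg d$. The matrix $H_c$ can have eigenvalues of order $m/d$, so $H_cy$ need not resemble $y$. Also, the higher-order terms need not be small compared with $y$. We remove the first obstacle by combining neurons with different biases, and the second by combining neurons with different initial output weights.

In this subsection $\eta t\ge1$ and $k\le\min(m,N)$. Put
\[
 B=\sqrt{\log(eN/k)},\qquad\mathbb D=\{\beta\in\mathbb C:|\beta|\le Bn^{\epsilon/2}\}.
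\]
Then $B\ge1$ and, since $\log k\le\mu L$, we have $R_t\lesssim B\Gamma^t\le2R_t$. For a given $a_0$, write
\[
 \theta_s(\beta)=(b_s(\beta),a_s(\beta))=T^s(\beta,a_0).
\]
Call $a_0$ \emph{good} if it is $L$-regular and $\theta_s(\beta)\in\calD(a_0)$ for all $s\le t$ and $\beta\in\mathbb D$. For good $a_0$, the trained neuron $a_t(\beta)$ is holomorphic in $\beta$ on $\mathbb D$.

\begin{lemma}\label{lem:good}
With high probability over the data, $\Pr_{a_0}(a_0\text{ is not good})\le e^{-L^2/C}$.
\end{lemma}
\begin{proof}
Let $T_j$ be the map $T$ with the $j$-th summand of $G$ deleted, and let $\theta_s^j(\beta)=(b_s^j,a_s^j)=T_j^s(\beta,a_0)$. Set $\sigma=\sigma'=0$ outside the strip, so that these iterates are always defined. They are independent of $x_j$. Let $\mathbb D'\subset\mathbb D$ be a $1/d$-net of polynomial size. By concentration on the sphere and a union bound, except with probability $e^{-L^2/C}$,
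\begin{equation}\label{eq:loo}
 |z_j^\top(a_s^j(\beta)-a_0)|\le CLd^{-1/2}\|a_s^j(\beta)-a_0\|\qquad(j\le m,\ s\le t,\ \beta\in\mathbb D').
\end{equation}
We show that $\calE$, $L$-regularity and (\ref{eq:loo}) together imply goodness. Lemma \ref{lem:land} and Markov's inequality then finish the proof.

The induction hypothesis at step $s$ has two parts. First, $\theta_s(\beta)\in\calD(a_0)$ for $\beta\in\mathbb D$. Second, $\theta_s^j(\beta)\in\calD(a_0)$ and $\|\theta_s^j(\beta)-\theta_s(\beta)\|\le1$ for all $j$ and $\beta\in\mathbb D'$. Suppose both hold before step $s$, and put
\[
 \hat R=\Gamma^t(Bn^{\epsilon/2}+L)\le Cn^{1/2-\epsilon/2}.
\]
By (\ref{eq:growth}), $\|\theta_l(\beta)-(0,a_0)\|\le C\Gamma^{l-t}\hat R$ for $l\le s$. For $\beta\in\mathbb D'$ and $l<s$, the maps $T_j$ and $T$ differ at $\theta_l^j(\beta)$ by at most
\[
 C\eta m^{-1/2}(1+|b_l^j|)\le C\eta m^{-1/2}\Gamma^{l-t}\hat R .
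\]
So (\ref{eq:stab}) gives $\|\theta_s^j(\beta)-\theta_s(\beta)\|\le C\eta t\hat R/\sqrt m\lesssim n^{-\epsilon/2}$. With (\ref{eq:loo}), this yields $\max_j|z_j^\top(a_s(\beta)-a_0)|\lesssim n^{-\epsilon/2}$ on $\mathbb D'$. By (\ref{eq:stab}), moving $\beta\in\mathbb D$ to the net changes $\theta_s(\beta)$ by at most $C\Gamma^t/d=o(1)$.

Since $a_0$ is real, all the iterates at step $s$ have pre-activations with imaginary part $o(1)$. They also lie within $C\hat R\le\bar R$ of $(0,a_0)$. This closes the induction.
\end{proof}

The next lemma finds an initial output weight for which pre-training returns the neuron almost to its starting point. Near that weight, the endpoint is still sensitive to $\beta$ by a factor of order $\Gamma^t$ for suitable biases.

\begin{lemma}\label{lem:return}
Suppose $\calE$ holds and $a_0$ is good. Put $g=\nabla G(a_0)$, $h=\eta\|g\|$ and $S=\frac{(1+h)^t-(1-h)^t}{2\|g\|}$. There is a real $\beta_*$ with $|\beta_*|\le CL$ such that
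\[
 \|a_t(\beta_*)-a_0\|\lesssim\tau,\qquad\|a_t'(\beta_*)-Sg\|\lesssim\Gamma^t\tau .
\]
\end{lemma}
\begin{proof}
Since $v$ is positive and continuous, regularity gives $1/C\le\|g\|\le\gamma+L\tau$. Thus $h\le1$ and $(1+h)^t\le C\Gamma^t$. For real $\beta\in\mathbb D$, put $e_s=G(a_s)/\|g\|$. By the mean value theorem and the Hessian bound,
\begin{equation}\label{eq:two}
 b_{s+1}=b_s+he_s,\qquad e_{s+1}=e_s+h(1+\chi_s)b_s,\qquad|\chi_s|\le\bar\chi:=C\tau\max_{l\le t}\|a_l-a_0\|=o(1).
\end{equation}
This recursion preserves the cone $\{b>0,\ b+2e>0\}$, and $e$ increases inside it. Hence $e_t>e_0$ when $\beta=2|e_0|+1$. In the same way, $e_t<e_0$ when $\beta=-2|e_0|-1$. By continuity, $e_t=e_0$ for some $\beta_*$ with $|\beta_*|\le2|e_0|+1\le CL$.

Fix this trajectory. Let $M=\max_{s\le t}|b_s|$ and $b_s^\pm=b_s\pm e_s$. By (\ref{eq:two}),
\[
 b_{s+1}^\pm=(1\pm h)b_s^\pm\pm h\chi_sb_s .
\]
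Solving for $b^-$ forward in time gives $|b_s^-|\le|b_0^-|+\bar\chi M$. Solving for $b^+$ backward gives $|b_s^+|\le|b_t^+|+\bar\chi M$. Since $b_t^+=b_t^-+2e_0$, we get $M\le CL+2\bar\chi M$, and so $M\le CL$.

It follows that $\|a_s-a_0\|\le C\eta tM\le CL^2$, so $\bar\chi\lesssim\tau$ and $\|\nabla G(a_s)-g\|\lesssim\tau$. The identity $e_t=e_0$ says that $\sum_{s<t}(1+\chi_s)b_s=0$. Therefore
\[
 \|a_t-a_0\|=\eta\Big\|\sum_{s<t}b_s\big(\nabla G(a_s)-(1+\chi_s)g\big)\Big\|\lesssim\tau .
\]
Along the trajectory, the Jacobian of $T$ is $I+\eta(\Lambda+E_s)$, where $\Lambda=\left(\begin{smallmatrix}0&g^\top\\ g&0\end{smallmatrix}\right)$ and $\bar E:=\max_s\|E_s\|\lesssim\tau$. As $\|I+\eta\Lambda\|=1+h$, the product of these Jacobians differs from $(I+\eta\Lambda)^t$ by at most $(1+h)^t(e^{\eta t\bar E}-1)\lesssim\Gamma^t\tau$. The $a$-component of $(I+\eta\Lambda)^t(1,0)$ is $Sg$.
\end{proof}

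To handle the errors in Lemma \ref{lem:return}, define for $r\in\R^m$
\[
 \|r\|_K^2=\E_{a_0}G_r(a_0)^2,\qquad D_r(a_0)=\sup_{\delta\in\R^{d+1},\ \|\delta\|\le n^{-1/4}}\big(\|\nabla G_r(a_0+\delta)\|+\|\nabla^2G_r(a_0+\delta)\|\big).
\]
The following lemma is proved in Appendix \ref{app:kernel}. Its second part is the combination of biases announced above.

\begin{lemma}\label{lem:kernel}
On $\calE$ the following hold.
\begin{enumerate}
\item[(a)] For all $r$, we have $\|r\|\le C\|r\|_K$ and $\E_{a_0}D_r(a_0)^2\le C\|r\|_K^2$.
\item[(b)] There are an interval $W\subset[-1,1]$ on which $\sqrt v\ge\gamma-C/L$, and a function $\phi$ with $\|\phi\|_{L^2(W)}\lesssim1$, such that $\|\int_W\phi(c)H_c\,dc-I\|\lesssim1/d$.
\end{enumerate}
\end{lemma}

Let $\nu$ be the law of $(\beta,a_0)$ when $\beta$ is uniform on $[-B,B]$ and independent of $a_0$. Put
\[
 \Sigma=\E_\nu\big[\Phi(a_t(\beta))\Phi(a_t(\beta))^\top\big],\qquad\|r\|_\Sigma^2=r^\top\Sigma r .
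\]

\begin{lemma}\label{lem:dual}
With high probability over the data, $\Sigma$ is invertible and $|r^\top y|\lesssim\|r\|_\Sigma/R_t$ for all $r\in\R^m$.
\end{lemma}
\begin{proof}
Fix data for which $\calE$ and Lemma \ref{lem:good} hold, and fix $r$. Let $\psi(\beta)=G_r(a_t(\beta))$ and
\[
 J(a_0)=\Big(\frac1{2B}\int_{-B}^B\psi(\beta)^2\,d\beta\Big)^{1/2}+\frac{\|r\|}d,\qquad\text{so that}\qquad(\E J^2)^{1/2}\le\|r\|_\Sigma+\frac{\|r\|}d .
\]
Suppose $a_0$ is good. Then $\psi$ is holomorphic on $\mathbb D$ and bounded there by $C\sqrt m\|r\|$. The radius of $\mathbb D$ exceeds $CLB$ by a fixed power of $d$. By Cauchy's estimates, the Taylor polynomial $\psi_0$ of a large constant degree satisfies
\[
 |\psi-\psi_0|+B|\psi'-\psi_0'|\le\|r\|/d\qquad\text{for }|\beta|\le CLB .
\]
All norms on polynomials of constant degree are equivalent, so the coefficients of $\psi_0(B\,\cdot)$ are at most $CJ$ in absolute value. Since $|\beta_*|\le CLB$, we conclude that
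\[
 |\psi(\beta_*)|+B|\psi'(\beta_*)|\lesssim J .
\]
By Lemma \ref{lem:return} and $S\|g\|\le C\Gamma^t$,
\[
 |\psi(\beta_*)-G_r(a_0)|\lesssim\tau D_r,\qquad|\psi'(\beta_*)-S\,\nabla G_r(a_0)^\top g|\lesssim\Gamma^t\tau D_r .
\]
Since $B\Gamma^t\tau\le1$, every good $a_0$ therefore satisfies
\begin{equation}\label{eq:pair}
 |G_r(a_0)|\lesssim J+\tau D_r,\qquad BS\,|\nabla G_r(a_0)^\top g|\lesssim J+D_r .
\end{equation}
For every $a_0$, both $|G_r(a_0)|$ and $|\nabla G_r(a_0)^\top g|$ are at most $Cm\|r\|$. So the $a_0$ that are not good contribute at most $\|r\|/d$ to their $L^2$ norms.

Take $L^2$ norms in the first inequality of (\ref{eq:pair}). Lemma \ref{lem:kernel}(a) gives $\|r\|_K\lesssim\|r\|_\Sigma+(\tau+1/d)\|r\|_K$. Absorbing the last term, we obtain
\begin{equation}\label{eq:KS}
 \|r\|\le C\|r\|_K\lesssim\|r\|_\Sigma .
\end{equation}
In particular $\Sigma$ is invertible.

If $a_0$ is good and $c\in W$, then $\|g\|\ge\gamma-C/L$. Since $1\le\eta t\le CL$, this gives $(1+h)^t\ge\max(1,\Gamma^t/C)$ and $(1-h)^t\le e^{-\gamma/2}$. Hence $S\ge\Gamma^t/C$, and $R_t\lesssim BS$. The second inequality of (\ref{eq:pair}), Lemma \ref{lem:kernel}(a) and (\ref{eq:KS}) now give
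\[
 \big(\E\big[\mathbf 1_{c\in W}\,(\nabla G_r(a_0)^\top g)^2\big]\big)^{1/2}\lesssim\|r\|_\Sigma/R_t .
\]
Finally, $r^\top H_cy=\E_w[\nabla G_r(a_0)^\top g]$. By Lemma \ref{lem:kernel}(b) and the Cauchy--Schwarz inequality,
\[
 |r^\top y|\lesssim\Big|\int_W\phi(c)\,r^\top H_cy\,dc\Big|+\frac{\|r\|}d\lesssim\frac{\|r\|_\Sigma}{R_t}.\qedhere
\]
\end{proof}

\subsection{Locating the Threshold}

We can now identify the size of the smallest good subnetwork as a function of time.

\begin{theorem}\label{thm:law}
Let Assumptions \ref{as:net} and \ref{as:data} hold, and pre-train the network by (\ref{eq:gd}). There are constants $C_1,C_2$, depending only on $\sigma,\mu,\epsilon$, with the following property. Let $t$ be admissible, let $k\le\min(m,N)$, and put
\[
 k_t=\frac{m}{(1+\eta\gamma)^{2t}\log N}.
\]
Then with high probability:
\begin{enumerate}
\item[(i)] For every $s\le t$, we have $\calL_k^\star(\Theta_s)\ge\frac12-L^{C_1}k/k_t$.
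\item[(ii)] If $\eta t\ge1$, greedy forward selection on $\Theta_t$ with gain $\lambda=L^{C_2}/R_t$ attains $\frac12\|\hat y_k-y\|^2\le L^{C_1}k_t/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{lem:track} and Theorem \ref{thm:move} with $R=CLR_t$.

For part (ii), fix data for which Lemma \ref{lem:dual} holds. Write its conclusion as $|r^\top y|\le\lambda_0\|r\|_\Sigma$ with $\lambda_0=L^C/R_t$, and take $r=\Sigma^{-1}y$. Then $\|r\|_\Sigma^2=r^\top y$, so $\|r\|_\Sigma\le\lambda_0$. The density of $\nu$ with respect to the initial law of a neuron is
\[
 \varrho(b)=\mathbf 1_{|b|\le B}\,\frac{\sqrt{2\pi}}{2B}\,e^{b^2/2}\le\frac{3N}k .
\]
Let $\bar\Phi_i$ be the activation vector of $T^t(\theta_{i,0})$, and set $\xi_i=\varrho(b_{i,0})\,r^\top\bar\Phi_i/N$. Given the data, the vectors $\xi_i\bar\Phi_i$ are independent, and their sum has mean $\Sigma r=y$. Since $\|\bar\Phi_i\|^2\le m$,
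\[
 \E\sum_i|\xi_i|\le\lambda_0,\qquad\E\Big\|\sum_i\xi_i\bar\Phi_i-y\Big\|^2\le\frac mN\cdot\frac{3N}k\,\|r\|_\Sigma^2\le\frac{3m\lambda_0^2}k .
\]
Put $\lambda=L\lambda_0$. By Markov's inequality, with high probability $\sum_i|\xi_i|\le\lambda$ and $\|\sum_i\xi_i\bar\Phi_i-y\|\le\lambda\sqrt{m/k}$. Lemma \ref{lem:track} gives $\|\Phi(a_{i,t})-\bar\Phi_i\|\le CR_t/\sqrt m$ for all $i$. By Lemma \ref{lem:greedy},
\[
 \|\hat y_k-y\|\le2\lambda\sqrt{m/k}+C\lambda R_t/\sqrt m\lesssim\sqrt{k_t/k},
\]
where the last step uses $k_t\ge1$ and $k\le m$.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let Assumptions \ref{as:net} and \ref{as:data} hold, and pre-train by (\ref{eq:gd}). Fix $\delta\in(0,1/2)$, and let $k\le N$ satisfy $m/n^{1-\epsilon}\le k\le m/\log N$. Let $t^\star$ be the first step at which $\calL_k^\star(\Theta_t)\le\delta$. With high probability,
\[
 t^\star=\frac{\log\big(m/(k\log N)\big)+O(\log\log d)}{2\log(1+\eta\gamma)} .
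\]
Before this window, every subnetwork of size $k$ has loss at least $\frac12-\frac1{\log d}$. At its end, greedy forward selection finds one with loss at most $\frac1{\log d}$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:law} with $\epsilon/4$ in place of $\epsilon$. Let $t_+$ be the smallest $t$ with $k_t\le kL^{-C_1-1}$. Since $k_0\ge k$, we have $\Gamma^{2t_+}\ge L^{C_1+1}$, and so $\eta t_+\ge1$. Also $R_{t_+}^2\le4L^{C_1+1}m/k\le n^{1-\epsilon/2}$, so $t_+$ is admissible. Part (ii) gives loss at most $1/L$ at step $t_+$.

Let $t_-$ be the largest integer with $k_{t_-}\ge kL^{C_1+1}$. If $t_-\ge0$, part (i) gives loss at least $1/2-1/L$ at every step up to $t_-$. In either case $t_-<t^\star\le t_+$. Both endpoints have the stated form.
\end{proof}

Theorem \ref{thm:threshold} has three consequences. First, for a given subnetwork size, the required pre-training is logarithmic in the dataset size, as proposed in \cite{wolfe}. To leading order it does not depend on the target loss, and no method of selecting neurons improves on the greedy rule.

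Second, width is a poor substitute for pre-training. Within the range of Theorem \ref{thm:law}, saving $s$ steps requires replacing $\log N$ by about $\Gamma^{2s}\log N$. For polynomial widths, the whole benefit of having extra neurons to choose from is at most a polylogarithmic factor in $k$.

Third, the subnetwork appears while the dense loss is still at its initial value. As long as $\|f_s\|\le1$, each $b_i$ changes by at most $2\eta\sqrt m$ per step, and initially all $|b_i|\le\sqrt m$ with high probability. By induction, $\|f_s\|\le3\alpha m^2\le3/m$ for all $s\le m/\eta$. Because of the small output scale, the dense loss thus remains $1/2-o(1)$ long after $t^\star$. A guarantee stated in terms of the dense loss cannot detect these subnetworks.

\section{Related work}

Greedy forward selection was introduced for pruning by Ye et al.\ \cite{ye}. The closest work is that of Wolfe et al.\ \cite{wolfe}, from which we take the question and the proposed logarithmic law. They bound the pruned loss by $O(\sqrt N\log k/k)$ plus the dense loss, under a width condition that scales as $m^4$. Their result allows general bounded data and keeps the pre-trained output weights. Ours treats a more specific model, in which it gives matching necessary and sufficient conditions and identifies the leading constant.

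Known obstructions to pruning mostly concern the moment of initialization. Malach et al.\ \cite{malach} relate neuron pruning of a random network to random features, whose limitations are shown in \cite{ys}. Ferr\'e et al.\ \cite{ferre} separate neuron pruning from weight pruning. Kumar, Luo and Sellke \cite{kumar} show that robust interpolation by a sparse network requires a mask that carries much information about the data. These results do not quantify how the obstruction fades during training.

Memorization with about $m/d$ neurons is known through explicit constructions and in the tangent kernel regime \cite{bubeck,daniely1,mz}. We do not claim that size as new; our subject is the time needed to reach each size. Daniely \cite{daniely2} reaches it with one very large step when $\E\sigma'(Z)=0$. That step moves each neuron by roughly the distance $\sqrt{m/k}$ of Theorem \ref{thm:move}, and lies outside the step sizes in (\ref{eq:gd}). Montanari and Urbani \cite{mu} study when a dense network begins to fit noise, with $m$ proportional to $d$, mainly through dynamical mean field theory.

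Several of our tools come from earlier work. The decoupling of neurons at small scale appears in \cite{maennel}. Refitting the output layer after gradient steps, with the help of random biases, is used in \cite{damian}. High Hadamard powers of the Gram matrix are used for memorization in \cite{bubeck,daniely1}. Lemma \ref{lem:good} adapts the leave-one-out analysis of GD \cite{chen} to complex initial conditions, and Theorem \ref{thm:move} uses Mendelson's small-ball method \cite{mendelson}.

\section{Conclusion}

For two-layer networks with a small output scale and random data, the size of the smallest good subnetwork decays geometrically during pre-training, by a factor $(1+\eta\gamma)^2$ per step up to polylogarithmic corrections. This yields a sharp pre-training threshold that is logarithmic in the dataset size and is attained by greedy forward selection.

The analysis has limits. The threshold is proved for $\alpha\le m^{-3}$, and at larger scales only Theorem \ref{thm:move} applies. Re-training is restricted to the output layer, and the activation must be smooth. Because the labels are random, the results concern training loss only. The corresponding thresholds for structured labels, ReLU activations and deeper networks remain open.

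\appendix
\section{Proof of Lemma \ref{lem:land}}\label{app:land}

By Cauchy's estimates, every derivative of $\sigma$ is bounded on $\{|\mathrm{Im}\,\zeta|\le1/2\}$. Concentration on the sphere and a union bound give $\max_{j\ne l}|x_j^\top x_l|\le L/\sqrt d$ with high probability.

\emph{The Hessian.} A matrix with $n\le d$ independent rows, uniform on the sphere, has norm at most $C(1+s/\sqrt d)$ with probability $1-2e^{-s^2}$ \cite[Theorem 4.6.1]{vershynin}. Take $s^2=(\mu+1)dL$ and a union bound over the at most $e^{\mu dL}$ sets of $n$ examples. With high probability,
\begin{equation}\label{eq:sparse}
 \sum_{j\in\mathcal J}(z_j^\top\omega)^2\le CL\qquad\text{for all }|\mathcal J|=n\text{ and all real unit vectors }\omega .
\end{equation}
Condition on such inputs, and fix $a\in\Omega$ and $\omega$. We have
\[
 \omega^\top\nabla^2G(a)\,\omega=\sum_jy_j\sigma''(a^\top z_j)(z_j^\top\omega)^2 .
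\]
By (\ref{eq:sparse}), the $n$ indices with the largest $(z_j^\top\omega)^2$ contribute at most $CL/\sqrt m$. Other indices exist only if $m>d$, and each has $(z_j^\top\omega)^2\le CL/d$. By Hoeffding's inequality, they contribute at most $CL^2/\sqrt d$, except with probability $4e^{-dL^2}$.

The quadratic form is $C\sqrt m$-Lipschitz in $(a,\omega)$. A union bound over nets of mesh $d^{-\mu-1}$ and size $e^{CdL}$ makes the estimate uniform. The real and imaginary parts of $\nabla^2G(a)$ are real symmetric matrices, so $\sup_\Omega\|\nabla^2G\|\lesssim n^{-1/2}$.

\emph{Regularity.} By (\ref{eq:H}),
\[
 y^\top H_cy=(1+1/d)\,v(c)+\sum_{p\ge0}u_p(c)^2U_p,\qquad U_p=\sum_{j\ne l}y_jy_l\,z_j^\top z_l\,(x_j^\top x_l)^p .
\]
Here $\E_yU_p^2\le C(L/\sqrt d)^{2p+2}$ and $u_p(c)^2\le C$. Markov's inequality for $\sum_p|U_p|$ gives $\sup_{|c|\le1}|y^\top H_cy-v(c)|\lesssim d^{-1/2}$ with high probability. Let $\calE$ be the intersection of the events so far, and choose $\tau$ to dominate the bounds on the inner products, the Hessian and this supremum.

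On $\calE$, fix $c$ and let $\Psi(w)=\|\nabla G(\Pi w,\sqrt d\,c)\|$, where $\Pi$ is the projection onto the ball of radius $2\sqrt d$. This function is $\tau$-Lipschitz. Since $\Pr(\Pi w\ne w)\le e^{-d/2}$ and $\|\nabla G\|^2\le Cm$ at real arguments, we have $\E\Psi^2=v(c)+O(\tau)$. Gaussian concentration gives $\mathrm{Var}\,\Psi\le C\tau^2$. As $v\ge1/C$ on $[-1,1]$, it follows that $\E\Psi=\sqrt{v(c)}+O(\tau)$, and then
\[
 \Pr\big(|\Psi-\sqrt{v(c)}|>A\tau\big)\le Ce^{-A^2/C}.
\]
Finally, Hoeffding's inequality over the labels gives $\Pr(|G(a_0)|>A)\le2e^{-A^2/2}$. \qed

\section{Proof of Lemma \ref{lem:small}}\label{app:small}

With high probability, for all $i\ne i'$,
\[
 \big|\|w_{i,0}\|-\sqrt d\big|\le C\sqrt{\log(Nd)},\qquad|w_{i,0}^\top w_{i',0}|\le C\sqrt{d\log(Nd)} .
\]
Then the neurons of every $F\in\calF$ satisfy $\|w_i\|/\sqrt d=1+O(d^{-\epsilon/2})$ and $|c_i|\le2$. The cosine $\rho$ between any two of the vectors $w_i$ is $O(d^{-\epsilon/2})$.

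Expand $\sigma(w_i^\top x+c_i)=\sum_p\kappa_{i,p}Y_{i,p}(x)$, where $Y_{i,p}$ is the zonal spherical harmonic of degree $p$ with pole $w_i/\|w_i\|$ and unit $L^2$ norm. The addition theorem and Laplace's integral formula \cite[Chapter 2]{ah} give
\[
 \E_x[Y_{i,p}Y_{i',p}]=\E\big(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta\big)^p,
\]
where $\zeta$ is one coordinate of a uniform unit vector in $\R^{d-1}$. The base has modulus at most $1$. So for $p\ge P_1$, the right side has modulus at most $\E(\rho^2+\zeta^2)^{P_1/2}$, which is at most $1/(2m)$ for a large constant $P_1$. Since $k\le m$, Gershgorin's theorem shows that the degree-$p$ component $F_p$ of $F$ satisfies
\begin{equation}\label{eq:gersh}
 \frac12\sum_i\xi_i^2\kappa_{i,p}^2\le\|F_p\|_{L^2}^2\le\frac32\sum_i\xi_i^2\kappa_{i,p}^2\qquad(p\ge P_1).
\end{equation}

Put $\hat\sigma_p(c)=\E[\sigma(Z+c)\He_p(Z)]$. A coordinate of $\sqrt d\,x$ converges to $Z$ in law, with all moments. Hence $\kappa_{i,p}=\hat\sigma_p(c_i)+o(1)$ for each fixed $p$, uniformly over the neurons. No function $\sigma(\cdot+c)$ is a polynomial, so by compactness there is a constant $P_2$ with $\sum_{p=P_1}^{P_2}\hat\sigma_p(c)^2\ge1/C$ on $[-2,2]$.

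Let $\tilde F=\sum_{p\le P_2}F_p$. By (\ref{eq:gersh}), $\|\tilde F\|_{L^2}\ge1/C$ and $\|F-\tilde F\|_{L^2}^2\le3/2$. Thus $\|F\|_{L^2}\le C\|\tilde F\|_{L^2}$. A spherical harmonic $Y$ of degree $p$ satisfies $\|Y\|_{L^4}\le3^{p/2}\|Y\|_{L^2}$ \cite{beckner}, so also $\|\tilde F\|_{L^4}\le C\|\tilde F\|_{L^2}$. With $\pi_0=\Pr_x(|F|>\frac12\|\tilde F\|_{L^2})$, H\"older's inequality gives
\[
 \|\tilde F\|_{L^2}^2=\E[F\tilde F]\le\tfrac12\|\tilde F\|_{L^2}^2+\|F\|_{L^2}\|\tilde F\|_{L^4}\,\pi_0^{1/4}.
\]
Therefore $\pi_0\ge1/C$, which proves the lemma. \qed

\section{Proof of Lemma \ref{lem:kernel}}\label{app:kernel}

Let $X_p$ be the positive semidefinite matrix with entries $(x_j^\top x_l)^p$. Choose a constant $P$ with $m\tau^P\le d^{-2}$. On $\calE$, we then have $\|X_p-I\|\le d^{-2}$ for all $p\ge P$. The functions $\hat\sigma_p$ of Appendix \ref{app:small}, as well as $u_p$ and $v$, are Gaussian convolutions of bounded functions. Hence they are real analytic on $\R$.

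(a) Hermite expansion gives $\|r\|_K^2=\sum_p\E_c[\hat\sigma_p(c)^2]\,r^\top X_pr$. The function $\hat\sigma_0$ is bounded and nonconstant, so it is not a polynomial. As $\hat\sigma_p=\hat\sigma_0^{(p)}/\sqrt{p!}$, every coefficient in this sum is positive. Thus $r^\top X_pr\le C\|r\|_K^2$ for $p\le P$. The case $p=P$ gives $\|r\|\le C\|r\|_K$. Since $X_p\preceq2I$ for $p>P$, the bound $r^\top X_pr\le C\|r\|_K^2$ then holds for all $p$, with one constant.

For each fixed $q$,
\[
 \E\|\nabla^qG_r(a_0)\|_F^2=\sum_{j,l}r_jr_l\,(x_j^\top x_l+1/d)^q\ \E\big[\sigma^{(q)}(a_0^\top z_j)\,\sigma^{(q)}(a_0^\top z_l)\big].
\]
By Hermite expansion, this is a nonnegative combination of the numbers $r^\top X_pr$ with total weight at most $2^q\|\sigma^{(q)}\|_\infty^2$. It is therefore at most $C\|r\|_K^2$. For a constant $Q$, Taylor's theorem gives
\[
 D_r(a_0)\le C\sum_{q=1}^Q\|\nabla^qG_r(a_0)\|_F+C\sqrt m\,n^{-(Q-1)/4}\|r\| .
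\]
Choosing $Q$ with $n^{(Q-1)/4}\ge\sqrt m$ proves (a).

(b) Let $c_*$ maximize $v$ on $[-1,1]$, and let $W\subset[-1,1]$ be an interval of length $1/L$ with endpoint $c_*$. Then $\sqrt v\ge\gamma-C/L$ on $W$. Let $V$ be the span of $v,u_0^2,\dots,u_{P-1}^2$, with any fixed norm $\|\cdot\|_V$. This is a finite-dimensional space of analytic functions. So for some constant $q$, taking the Taylor polynomial of degree $q$ at $c_*$ is injective on $V$.

For $F\in V$, rescaling $W$ to unit length shows that this polynomial has $L^2(W)$ norm at least $|W|^{q+1/2}\|F\|_V/C$. The remainder has norm at most $C|W|^{q+3/2}\|F\|_V$. Hence $\|F\|_V\lesssim\|F\|_{L^2(W)}$.

Let $v^\perp$ be the component of $v$ orthogonal to $u_0^2,\dots,u_{P-1}^2$ in $L^2(W)$. Assumption \ref{as:net} gives $\|v^\perp\|_V\ge1/C$. The function $\phi=v^\perp/\|v^\perp\|_{L^2(W)}^2$ therefore satisfies
\[
 \|\phi\|_{L^2(W)}\lesssim1,\qquad\int_W\phi\,v=1,\qquad\int_W\phi\,u_p^2=0\quad(p<P).
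\]
By (\ref{eq:H}), the matrix $\int_W\phi(c)H_c\,dc$ has diagonal entries $1+1/d$. Its other entries have absolute value at most $2\gamma^2\tau^P\|\phi\|_{L^1(W)}\lesssim1/(md^2)$. This proves (b). \qed

\section{The hyperbolic tangent satisfies Assumption \ref{as:net}}\label{app:tanh}

The function $\sigma=\tanh$ is holomorphic and bounded on $\{|\mathrm{Im}\,\zeta|<1\}$. With $\omega=e^{-2\zeta}$,
\[
 \sigma'=\frac{4\omega}{(1+\omega)^2},\qquad\sigma'^2=\frac{16\omega^2}{(1+\omega)^4}.
\]
The Taylor coefficients of $\omega^l$ are $4(-1)^{l-1}l$ and $16(-1)^l\binom{l+1}3$, respectively. In both cases the remainder after $\omega^l$ is $O_l(\omega^{l+1})$, uniformly over $\omega>0$. Moreover,
\[
 \E[e^{-2lZ}\He_p(Z)]=(-2l)^pe^{2l^2}/\sqrt{p!}\,.
\]
So $v$ and each $u_p$ have asymptotic expansions in powers of $e^{-2c}$ as $c\to\infty$, with no constant term. For $l\ge2$, the coefficient of $e^{-2lc}$ in $v$ has absolute value at least $e^{2l^2}$. In $u_p^2$, it has absolute value at most $e^{2(l-1)^2+2}$ times a polynomial in $l$. Comparing these for large $l$ shows that $v$ is not a finite linear combination of the $u_p^2$.

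Finally, $v$ is the convolution of two even functions that decrease on $[0,\infty)$. It is therefore maximal at $c=0$, and $\gamma^2=\E\,\mathrm{sech}^4Z$. \qed

\end{document}
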